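# A Short Proof of the Oracle Property of Bayesian Empirical Likelihood Quantile Regression with Spike and Slab Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the oracle theorem of Xi, Li and Hu (2016) for quantile regression with an empirical likelihood and a spike-and-slab prior. The setting is theirs: fixed dimension, independent and identically distributed observations, bounded covariates, and their regularity conditions. The main step is a Gaussian bound on the expected empirical likelihood ratio, which follows from the arithmetic–geometric mean inequality. This bound removes all false models at once and reduces posterior normality to pointwise convergence. No empirical process theory is used. The published statement needs one correction. Its normal limit is centered at a subvector of the unrestricted maximum empirical likelihood estimator, and we show that this is valid if and only if the information matrix is block diagonal between the nonzero and the zero coefficients. With the corrected center we prove convergence in total variation. We also show that the false models have total posterior probability $O_p(n^{-1/2})$.

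**Keywords:** model selection, oracle property, empirical likelihood, Bernstein–von Mises theorem, monotonicity.

## 1 Introduction

Quantile regression (Koenker, 2005) describes a conditional quantile of a response without specifying the rest of its distribution. Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$, and fix $\tau\in(0,1)$. The linear model is
$$y_i=x_i^T\beta_0+u_i,$$
where the conditional $\tau$th quantile of $u_i$ given $x_i$ is zero. This model has no parametric likelihood, and the empirical likelihood (EL; Owen, 2001) is a natural substitute in Bayesian analysis (Lazar, 2003). Xi et al. (2016) combined the EL with a spike-and-slab prior. Their main result, Theorem 1, says that the posterior selects the true model and is asymptotically normal on it.

Their proof computes the posterior under a Gaussian surrogate of the EL, which is a mixture of $2^p$ components. It then transfers the answer by a quadratic expansion due to Yang and He (2012). That expansion builds on Molanes Lopez et al. (2009) and rests on empirical process theory, an analysis of the Lagrange multiplier, and consistency of the maximum EL estimator (MELE). It is a statement about $O(n^{-1/2})$ neighborhoods of $\beta_0$. Xi et al. (2016) apply it on all of $\mathbb R^p$, so their argument also needs a bound on the posterior tails.

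We know of no other proof of this theorem, but there are related results. Chernozhukov and Hong (2003) developed a general theory of quasi-posteriors from uniform expansions. Zhao et al. (2020) studied the Bayesian EL for survey data, and Tang and Yang (2022) studied a penalized exponentially tilted EL. The closest result is that of Li and Jiang (2016), who proved an oracle theorem for the Bayesian generalized method of moments. They allow a growing dimension and use covering numbers and empirical process bounds on a compact parameter set. Brunel (2026) obtained Bernstein–von Mises theorems from convexity, but for log-concave posteriors, whereas the EL here is a step function of $\beta$.

In this paper we bound the EL ratio $R(\beta)\in[0,1]$ in expectation. Under the assumptions of Section 2.2, there is $c>0$ such that
$$E\,R(\beta)\le \exp\{-cn\min(|\beta-\beta_0|^2,1)\}\qquad\text{for all } n \text{ and all }\beta\in\mathbb R^p. \tag{1}$$
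A posterior integrates $R$, so by Fubini's theorem (1) controls the tails and every false model. On the true model it then suffices to find the limit of $R(\beta_0+h/\sqrt n)$ for each fixed $h$. Monotonicity of the quantile score locates the MELE. We need no entropy bound, no solution of the multiplier equation, and no expansion on any false model. Beyond elementary integration theory, we use only the law of large numbers and the central limit theorem.

The theorem cannot be proved exactly as printed, because its centering is wrong in general. We prove it with the correct center, which is the EL counterpart of the center in Li and Jiang (2016). We also determine exactly when the printed version holds.

The devices we combine are known. The upper bound in Lemma 1 is the easy half of EL duality (Owen, 2001), and its product form is the capital process of Waudby-Smith and Ramdas (2024). The lower bound uses the weights of the Euclidean likelihood (Owen, 2001), and Peng and Schick (2013) give deterministic bounds of a similar kind. Combining moment bounds with pointwise convergence of a likelihood ratio is the method of Ibragimov and Has'minskii (1981). The use of monotonicity follows ideas of Minty (1962), Jurečková (1969) and Pollard (1991). Our contribution is to take expectations in the dual bound and to organize the proof around (1).

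Section 2 describes the model, states the theorem and compares it with the printed version. Section 3 concludes. The Appendix contains the proofs.

## 2 The Bayesian model and its oracle property

### 2.1 The hierarchical model

Put $m_i(\beta)=\{\tau-I(y_i<x_i^T\beta)\}x_i$. The EL is
$$L(\beta)=\sup\Big\{\prod_{i=1}^n w_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_im_i(\beta)=0\Big\},$$
with $\sup\emptyset=0$. The EL ratio is $R(\beta)=n^nL(\beta)\le1$. For a given sample $L$ takes finitely many values, so it attains its maximum on every nonempty set. Any measurable choice of maximizer may be used below. Let $\bar\beta$ be the MELE, a maximizer over $\mathbb R^p$.

For fixed $a,b>0$, the prior is
$$\beta_j\mid\theta_j,\eta\sim\theta_j\delta_0+(1-\theta_j)N(0,\eta^{-1}),\qquad \theta_j\sim U(0,1),\qquad \eta\sim\Gamma(a,b).$$
The hyperparameters are independent, and the $\beta_j$ are independent given them. The posterior $P(\cdot\mid\mathbf Y,\mathbf X)$ is proportional to $L$ times the prior. It is defined arbitrarily if the normalizing constant vanishes, an event whose probability will be seen to tend to zero.

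For $\kappa\in\{0,1\}^p$, let $|\kappa|$ be the number of ones in $\kappa$. The subscripts $\kappa$ and $\bar\kappa$ select the coordinates where $\kappa$ is one and zero, respectively. Let $H_\kappa=\{\beta:\beta_{\bar\kappa}=0\}$. After $\theta$ and $\eta$ are integrated out, the prior of $\beta$ is
$$2^{-p}\sum_{\kappa}\pi_\kappa, \tag{2}$$
where $\pi_\kappa$ is the probability law on $H_\kappa$ with density proportional to $(b+|\beta|^2/2)^{-a-|\kappa|/2}$. We denote this density by $\pi_\kappa$ too, and use only that it is bounded, continuous and positive. On a zero-dimensional space, integration means evaluation at the origin.

### 2.2 Asymptotic property

We keep the numbering of the assumptions in Xi et al. (2016). Their Assumption 1 requires $P\{L(\beta)>0\}\to1$ for each $\beta$ near $\beta_0$. We do not need it. Let $F_X$ be the conditional distribution function of $Y$ given $X$.

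**(Assumption 2)** $|X|\le K$ almost surely, for a constant $K$.

**(Assumption 3)** Each $F_X$ is twice continuously differentiable.

**(Assumption 4)** Each density $f_X=F_X'$ is positive near $F_X^{-1}(\tau)=X^T\beta_0$.

**(Assumption 5)** $V_{11}=E\{m_1(\beta_0)m_1(\beta_0)^T\}=\tau(1-\tau)E(XX^T)$ is positive definite.

Define
$$M(\beta)=E\,m_1(\beta),\qquad V_{12}=-\frac{\partial M}{\partial\beta}(\beta_0),\qquad \Omega=V_{12}^TV_{11}^{-1}V_{12}.$$
As in the original theorem, the definition of $V_{12}$ presupposes that $M$ is differentiable at $\beta_0$, and we count this among the hypotheses. It is automatic when the densities $f_X$ are uniformly bounded. Lemma 2 shows that $V_{12}$ is invertible, so $\Omega$ is positive definite.

**Theorem 1.** *Suppose that Assumptions 2–5 hold and that $M$ is differentiable at $\beta_0$. Let the first $q$ coordinates of $\beta_0$ be nonzero and the others zero, and let $\kappa_1$ indicate the first $q$ coordinates. Let $\hat\beta\in\mathbb R^q$ be either*
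$$\bar\beta_{\kappa_1}+\Omega_{\kappa_1\kappa_1}^{-1}\Omega_{\kappa_1\bar\kappa_1}\bar\beta_{\bar\kappa_1} \tag{3}$$
*or the first $q$ coordinates of a maximizer of $L$ over $H_{\kappa_1}$. Then, for fixed $p$ and fixed $a,b>0$, the following hold as $n\to\infty$.*

*(a) The true model $\{\beta:\beta_j\ne0\text{ exactly for }j\le q\}$ has posterior probability $1-O_p(n^{-1/2})$. In particular, $P(\beta_{\bar\kappa_1}=0\mid\mathbf Y,\mathbf X)\to_p1$.*

*(b) The total variation distance between the posterior law of $\sqrt n(\beta_{\kappa_1}-\hat\beta)$ and $N(0,\Omega_{\kappa_1\kappa_1}^{-1})$ tends to zero in probability.*

### 2.3 Comparison with the printed statement

Let $q\ge1$, and let $F$ be the distribution function of $N(0,\Omega_{\kappa_1\kappa_1}^{-1})$. The normality assertion of Xi et al. (2016) is
$$P\{\sqrt n(\beta_{\kappa_1}-\bar\beta_{\kappa_1})\le t\mid\mathbf Y,\mathbf X\}=F(t)+o_p(1). \tag{4}$$
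If $\bar\beta$ is reinterpreted as the MELE within the true model, then (4) follows from Theorem 1(b). For the unrestricted MELE, which is how $\bar\beta$ is defined there, we have the following.

**Corollary 1.** *Under the assumptions of Theorem 1, with $q\ge1$, fix any $t\in\mathbb R^q$. Then (4) holds if and only if $q=p$ or $\Omega_{\kappa_1\bar\kappa_1}=0$.*

The center (3) is already visible, up to a negligible term, in the mixture computed in Lemma 1 of Xi et al. (2016). The last step of that proof drops its second term, which is in general of order $n^{-1/2}$.

For a concrete counterexample, take $\tau=1/2$, $X=(1,U)^T$ and $Y=1+\varepsilon$, where $U\sim U(0,1)$ and $\varepsilon\sim N(0,1)$ are independent. Then $\beta_0=(1,0)^T$, Assumptions 2–5 hold, and
$$\Omega=\frac2\pi\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}.$$
Assumption 1 holds as well. For any $\beta$, with probability tending to one, some three observations have increasing values of $U$ and residual signs $+,-,+$. The origin is then interior to the convex hull of the $m_i(\beta)$, so $L(\beta)>0$.

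In this example (4) asserts that $P(\beta_1\le\bar\beta_1\mid\mathbf Y,\mathbf X)\to_p1/2$. By (14) below, this probability converges in distribution to $\Phi(\sqrt3\,N)$ instead, where $N$ is standard normal with distribution function $\Phi$.

## 3 Conclusion and discussion

Under the conditions of Theorem 1, the oracle property follows from a bound on the mean of the EL ratio, a pointwise limit, and monotonicity of the score. Monotonicity is applied to the sample only in Lemma 4, whose sole purpose is to express the center through a maximizer of the EL. Bounded covariates are used in the proof of (1), and the dimension is fixed throughout. We have not treated Theorems 2 and 3 of Xi et al. (2016), which concern other estimating equations.

## Appendix: Proof of the asymptotic results

We assume the hypotheses of Theorem 1 throughout. We have $|m_i(\beta)|\le K$, $M(\beta_0)=0$ and $P(u_1=0)=0$. The definition of $m_i$ also gives
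$$(\beta-\beta')^T\{m_i(\beta)-m_i(\beta')\}\le0, \tag{5}$$
$$m_i(\beta)=m_i(\beta_0)\quad\text{unless}\quad|u_i|\le K|\beta-\beta_0|. \tag{6}$$

The first lemma is deterministic. In it we fix $\beta$, omit it from the notation, and put $\bar m=n^{-1}\sum_i m_i$ and $\hat V=n^{-1}\sum_i m_im_i^T$.

**Lemma 1.** *(a) If $K|\lambda|\le1/2$, then*
$$R\le\prod_{i=1}^n(1+\lambda^Tm_i)^{-1}\le\prod_{i=1}^n(1-\lambda^Tm_i+2K^2|\lambda|^2).$$

*(b) Suppose that $\hat V$ is invertible and $\delta=K|\hat V^{-1}\bar m|\le1/2$. Then $W=n\bar m^T\hat V^{-1}\bar m$ satisfies $|{-2\log R}-W|\le2\delta W$.*

*Proof.* (a) For feasible weights $w_i$, the nonnegative numbers $nw_i(1+\lambda^Tm_i)$ have arithmetic mean one. Their product is therefore at most one, which gives the first inequality. The second follows from $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le1/2$.

(b) Take $\lambda=\hat V^{-1}\bar m$ and $s_i=\lambda^Tm_i$. Then $|s_i|\le\delta$ and $\sum s_i=\sum s_i^2=W\le n/2$. Since $\sum(1-s_i)m_i=n(\bar m-\hat V\lambda)=0$, the weights $(1-s_i)/(n-W)$ are feasible. Using $(1-W/n)^{-n}\ge e^W$ and part (a), we get
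$$e^W\prod_i(1-s_i)\le R\le\prod_i(1+s_i)^{-1}.$$
For $|s|\le1/2$ we have $|\log(1+s)-s+s^2/2|\le|s|^3$. Hence the logarithms of both bounds are within $\delta W$ of $-W/2$. □

**Lemma 2.** *We have $e^TV_{12}e>0$ for every unit vector $e$, and (1) holds for some $c>0$.*

*Proof.* For $t\ge0$, let
$$\gamma_e(t)=-e^TM(\beta_0+te)=E\big[\{F_X(X^T\beta_0+tX^Te)-\tau\}X^Te\big].$$
The integrand is nonnegative and nondecreasing in $t$. Fatou's lemma and Assumptions 4 and 5 give
$$e^TV_{12}e=\lim_{t\downarrow0}\gamma_e(t)/t\ge E\{f_X(X^T\beta_0)(X^Te)^2\}>0.$$
By differentiability of $M$ and compactness of the sphere, there are $c_0,t_0>0$ such that $\gamma_e(t)\ge c_0t$ for all unit $e$ and all $t\le t_0$. Since $\gamma_e$ is nondecreasing,
$$|M(\beta)|\ge c_0\min(|\beta-\beta_0|,t_0)\qquad\text{for all }\beta.$$
Now apply Lemma 1(a) with the nonrandom vector $\lambda=M(\beta)/(4K^2)$. The factors are independent, so
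$$E\,R(\beta)\le\Big\{1-\frac{|M(\beta)|^2}{8K^2}\Big\}^n\le\exp\Big\{-\frac{n|M(\beta)|^2}{8K^2}\Big\}.$$
The last two displays give (1). □

We now pass to the local scale. Write $\|v\|_\Omega^2=v^T\Omega v$, and define
$$S_n(h)=n^{-1/2}\sum_{i=1}^n m_i(\beta_0+h/\sqrt n),\qquad \ell_n(h)=-2\log R(\beta_0+h/\sqrt n),\qquad Z_n=V_{12}^{-1}S_n(0).$$
By the central limit theorem, $Z_n\to_dN(0,\Omega^{-1})$.

**Lemma 3.** *Every constant sequence $h_n=h$ satisfies*
$$S_n(h_n)=V_{12}(Z_n-h_n)+o_p(1). \tag{7}$$
*Every random sequence $h_n=O_p(1)$ that satisfies (7) also satisfies*
$$\ell_n(h_n)=\|h_n-Z_n\|_\Omega^2+o_p(1). \tag{8}$$

*Proof.* For fixed $h$, the difference $S_n(h)-S_n(0)$ has mean $\sqrt nM(\beta_0+h/\sqrt n)\to-V_{12}h$. By (6), each of its coordinates has variance at most $K^2P(|u_1|\le K|h|/\sqrt n)\to0$. This proves (7).

Next let $h_n=O_p(1)$ satisfy (7), and fix $\epsilon>0$. By (6), with probability tending to one, the matrices $\hat V$ at $\beta_0+h_n/\sqrt n$ and at $\beta_0$ differ in operator norm by at most $K^2n^{-1}\#\{i:|u_i|\le\epsilon\}$. This bound converges in probability to $K^2P(|u_1|\le\epsilon)$, which tends to zero with $\epsilon$. Hence $\hat V\to_pV_{11}$ at $\beta_0+h_n/\sqrt n$. Lemma 1(b) now applies with $\delta=O_p(n^{-1/2})$ and
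$$W=S_n(h_n)^T\hat V^{-1}S_n(h_n)=\|h_n-Z_n\|_\Omega^2+o_p(1)=O_p(1),$$
which gives (8). □

The last lemma locates maximizers of the EL. For a linear subspace $H$, let $T_H$ be the projection onto $H$ that is orthogonal for $\|\cdot\|_\Omega$. Thus
$$\|h-Z_n\|_\Omega^2=\|h-T_HZ_n\|_\Omega^2+\|Z_n-T_HZ_n\|_\Omega^2\qquad(h\in H). \tag{9}$$

**Lemma 4.** *Let $H$ be a linear subspace containing $\beta_0$, and let $\beta_0+h_n/\sqrt n$ maximize $L$ over $H$. Then $h_n=T_HZ_n+o_p(1)$.*

*Proof.* Lemma 1(a) with $\lambda=\bar m/(4K^2)$ and the inequality $1+s\le e^s$ give $|S_n(h)|^2\le4K^2\ell_n(h)$ for all $h$. Since $\ell_n(h_n)\le\ell_n(0)=O_p(1)$, it follows that
$$z_n:=Z_n-V_{12}^{-1}S_n(h_n)=O_p(1).$$

We claim that $h_n-z_n\to_p0$. By Lemma 2, there is $\rho>0$ such that $v^T(V_{12}v'+\xi)>0$ whenever $v$ and $v'$ are within $\rho$ of the same unit vector and $|\xi|\le\rho$. Fix $C,\epsilon>0$ and a finite $\rho\epsilon$-net $G$ of the ball of radius $C+\epsilon$ about the origin. By Lemma 3, with probability tending to one,
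$$|S_n(g)-V_{12}(Z_n-g)|\le\rho\epsilon\qquad\text{for all }g\in G.$$
Suppose that this occurs, that $|z_n|\le C$, and that $d=|h_n-z_n|\ge2\epsilon$. Put $e=(h_n-z_n)/d$, and choose $g\in G$ within $\rho\epsilon$ of $z_n+\epsilon e$. Then $v=(h_n-g)/(d-\epsilon)$ and $v'=(g-z_n)/\epsilon$ are both within $\rho$ of $e$. Moreover,
$$S_n(h_n)-S_n(g)=\epsilon(V_{12}v'+\xi)\qquad\text{with }|\xi|\le\rho.$$
Thus $(h_n-g)^T\{S_n(h_n)-S_n(g)\}>0$, contradicting (5). So $P(|z_n|\le C,\ |h_n-z_n|\ge2\epsilon)\to0$ for all $C$ and $\epsilon$, and the claim follows.

The claim shows that $h_n=O_p(1)$ and that $h_n$ satisfies (7), hence (8). For any fixed finite set $G'\subset H$ we have $\ell_n(h_n)\le\min_{g\in G'}\ell_n(g)$. By (8) and (9), this becomes
$$\|h_n-T_HZ_n\|_\Omega^2\le\min_{g\in G'}\|g-T_HZ_n\|_\Omega^2+o_p(1).$$
The sequence $T_HZ_n$ is tight in $H$. For any $\epsilon>0$ we can therefore choose $G'$ so that, for every $n$, the minimum is below $\epsilon$ with probability at least $1-\epsilon$. □

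*Proof of Theorem 1.* Let $J_\kappa=\int R\,d\pi_\kappa$. By (2), model $\kappa$ has posterior probability $J_\kappa/\sum_{\kappa'}J_{\kappa'}$.

**False models.** If $\beta_0\notin H_\kappa$, then $H_\kappa$ is at a positive distance from $\beta_0$, and (1) shows that $EJ_\kappa$ is exponentially small. If $\beta_0\in H_\kappa$, then (1) and Fubini's theorem give, for every $A\ge0$,
$$n^{|\kappa|/2}\,E\!\int_{\sqrt n|\beta-\beta_0|\ge A}R\,d\pi_\kappa\ \le\ (\sup\pi_\kappa)\int_{h\in H_\kappa,\,|h|\ge A}e^{-c|h|^2}dh+n^{|\kappa|/2}e^{-cn}. \tag{10}$$
Taking $A=0$ gives $EJ_\kappa=O(n^{-|\kappa|/2})$. Every $\kappa\ne\kappa_1$ with $\beta_0\in H_\kappa$ has $|\kappa|\ge q+1$. By Markov's inequality,
$$n^{q/2}\sum_{\kappa\ne\kappa_1}J_\kappa=O_p(n^{-1/2}). \tag{11}$$

**The true model.** For $h\in H=H_{\kappa_1}$, put
$$r_n(h)=e^{-\ell_n(h)/2}\,\pi_{\kappa_1}(\beta_0+h/\sqrt n),\qquad \tilde r_n(h)=e^{-\|h-Z_n\|_\Omega^2/2}\,\pi_{\kappa_1}(\beta_0),$$
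so that $\int_H r_n=n^{q/2}J_{\kappa_1}$. Both functions take values in $[0,\sup\pi_{\kappa_1}]$. By Lemma 3, $r_n(h)-\tilde r_n(h)\to_p0$ for each fixed $h$. Bounded convergence then gives $E\int_{|h|<A}|r_n-\tilde r_n|\to0$ for every $A$.

As $n\to\infty$ and then $A\to\infty$, the integrals of $r_n$ and $\tilde r_n$ over $|h|\ge A$ tend to zero in probability. For $r_n$ this follows from (10), and for $\tilde r_n$ it follows from $Z_n=O_p(1)$. Hence
$$\int_H|r_n-\tilde r_n|\to_p0. \tag{12}$$

**Normalization.** Identify $H$ with $\mathbb R^q$. By (9), $\tilde r_n$ is proportional to the density of
$$N\big((T_HZ_n)_{\kappa_1},\ \Omega_{\kappa_1\kappa_1}^{-1}\big), \tag{13}$$
and $\int_H\tilde r_n$ is a positive constant times $\exp(-\|Z_n-T_HZ_n\|_\Omega^2/2)$. Thus $1/\int_H\tilde r_n=O_p(1)$. By (12), $1/(n^{q/2}J_{\kappa_1})=O_p(1)$ as well. Together with (11), this proves (a).

Given the true model, the posterior density of $\sqrt n(\beta-\beta_0)$ is $r_n/\int r_n$, and
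$$\int_H\Big|\frac{r_n}{\int r_n}-\frac{\tilde r_n}{\int\tilde r_n}\Big|\le\frac{2\int_H|r_n-\tilde r_n|}{\int_H\tilde r_n}\to_p0.$$
By (a), the unconditional posterior law of $\sqrt n(\beta-\beta_0)_{\kappa_1}$ is therefore within $o_p(1)$ of (13) in total variation.

Shifting the mean of (13) by $o_p(1)$ changes that law by $o_p(1)$ in total variation. So (b) follows once we show that
$$\sqrt n\{\hat\beta-(\beta_0)_{\kappa_1}\}=(T_HZ_n)_{\kappa_1}+o_p(1).$$
For the maximizer over $H$, this is Lemma 4. The other choice, (3), equals $(T_H\bar\beta)_{\kappa_1}$. Lemma 4 applied to $\mathbb R^p$ gives $\sqrt n(\bar\beta-\beta_0)=Z_n+o_p(1)$, and it remains to apply $T_H$, which fixes $\beta_0$. □

*Proof of Corollary 1.* Let $\Delta_n=\sqrt n\,\Omega_{\kappa_1\kappa_1}^{-1}\Omega_{\kappa_1\bar\kappa_1}\bar\beta_{\bar\kappa_1}$, with $\Delta_n=0$ if $q=p$. Theorem 1(b) with the center (3) gives
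$$P\{\sqrt n(\beta_{\kappa_1}-\bar\beta_{\kappa_1})\le t\mid\mathbf Y,\mathbf X\}=F(t-\Delta_n)+o_p(1). \tag{14}$$
If $q=p$ or $\Omega_{\kappa_1\bar\kappa_1}=0$, then $\Delta_n=0$ and (4) holds.

Otherwise, by Lemma 4, $\sqrt n\,\bar\beta_{\bar\kappa_1}$ converges in distribution to the nondegenerate law $N(0,(\Omega^{-1})_{\bar\kappa_1\bar\kappa_1})$. Hence $\Delta_n\to_d\Delta$, where $\Delta$ is normal and has a coordinate of positive variance. When that coordinate is large enough, $F(t-\Delta)<F(t)/2$. This happens with positive probability, so $F(t-\Delta_n)$ does not converge to $F(t)$ in probability. □
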